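# Low Kronecker-Rank Approximate Inverses in $\ell^p$ Norms and the Optimal Rank for the Poisson Matrix on Fine Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We approximate the inverse of a stable Kronecker sum $A$ of $d$ matrices by a sum of $k$ Kronecker products, with the error measured in an $\ell^p$ operator norm. A quadrature rule adapted to the growth of the matrix exponential at complex times gives an explicit bound for $k$. Suppose that the factors satisfy a discrete maximum principle and that their exponentials are uniformly bounded in the maximum norm on a fixed sector. Then $k=\mathcal O(L^2+\sqrt d\,L^{3/2})$, $L=\log(1/\varepsilon)$, suffices for the error $\varepsilon\|A^{-1}\|_\infty$, without any symmetry. For the finite difference Dirichlet Laplacian on the unit cube and each fixed $p\in[1,\infty]$, we determine the least possible $k$ in the limit of fine grids, up to a factor $1+o(1)$ as $\varepsilon\to0$ and uniformly in $d\ge2$. The lower bound holds for arbitrary Kronecker factors. For $p\in\{1,\infty\}$ and $d/L\to\infty$ this rank is asymptotic to $\sqrt d\,L^{3/2}/(3\pi)$.

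**Key words:** Kronecker rank, approximate inverse, maximum norm, exponential sums, lower bounds, high-dimensional problems

## 1 INTRODUCTION

A linear system $Ax=b$ with $n^d$ unknowns can be treated for large $d$ only if both the data and the solution have short representations. Separable differential operators on tensor grids lead to matrices

$$A=\sum_{i=1}^d I\otimes\cdots\otimes I\otimes A_i\otimes I\otimes\cdots\otimes I,\qquad A_i\in\mathbb R^{n\times n},\tag{1}$$

with $A_i$ in position $i$. We always assume that the spectrum of $A$ lies in the open left halfplane. The *Kronecker rank* of a matrix $B$ is the least $k$ such that $B=\sum_{q=1}^k\bigotimes_{i=1}^dB_{q,i}$ with $B_{q,i}\in\mathbb C^{n\times n}$. We look for $B$ of small Kronecker rank with

$$\|A^{-1}-B\|_p\le\varepsilon\|A^{-1}\|_p,\tag{2}$$

where $\|\cdot\|_p$ is the operator norm on complex $\ell^p$. For $b=\bigotimes_ib_i$ the vector $Bb$ is then a sum of $k$ tensor vectors, and $\|x-Bb\|_p\le\varepsilon\|A^{-1}\|_p\|b\|_p$.

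Grasedyck [8, Theorem 8] constructed approximate inverses of rank $\mathcal O(L^2)$, $L=\log(1/\varepsilon)$. His error bound contains a resolvent integral of the full matrix $A$. This integral is easily estimated for symmetric $A$ and $p=2$. In other cases it hides the dependence on $d$.

We replace that theorem by one whose input can be obtained from the factors $A_i$ (Theorem 4). Under the hypotheses of [8] it halves the leading term of the rank. In the maximum norm it gives the rank $\mathcal O(L^2+\sqrt d\,L^{3/2})$ for factors that satisfy a maximum principle and a uniform sector bound (Theorem 7).

We also show that the leading term of the new bound cannot be improved. Let $A$ be the Poisson matrix of [8, Example 19], fix $p$, and let first $n\to\infty$ and then $\varepsilon\to0$. The least rank in (2) is $(1+o(1))K_d(L)$, uniformly in $d\ge2$, where

$$K_d(L)=\frac1{2\pi}\int_0^L\inf_{0<\theta<\pi/2}\frac{\ell+d\,u_p(\theta)}{\theta}\,\mathrm d\ell,\qquad u_p(\theta)=\frac12\int_0^\theta\Big(\frac{(1-2/p)^2}{\cos^2\vartheta}-1\Big)_+^{1/2}\mathrm d\vartheta\tag{3}$$

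(Theorem 19). Table 1 lists the limiting cases.

| | $d/L\to0$ | $d/L\to\infty$ |
|---|---|---|
| $1<p<\infty$ | $L^2/(2\pi^2)$ | $L^2/(4\pi\arccos\lvert1-2/p\rvert)$ |
| $p\in\{1,\infty\}$ | $L^2/(2\pi^2)$ | $\sqrt d\,L^{3/2}/(3\pi)$ |

Table 1: Asymptotically optimal Kronecker rank for the Poisson matrix on fine grids.

Section 2 discusses earlier results. Sections 3 and 4 contain the construction, and Section 5 applies it to matrices with a maximum principle. The upper and lower bounds for the Poisson matrix are proved in Sections 6 and 7.

## 2 PREVIOUS WORKS

The idea of applying quadrature to $A^{-1}=-\int_0^\infty\exp(tA)\,\mathrm dt$ is taken from [8]. Three lines of later work are relevant.

1. *Scalar exponential sums.* For symmetric $A$ and $p=2$ it suffices to approximate $1/x$, as studied by Braess and Hackbusch [2] and by Beylkin and Monzón [1]. Darrow [4, Theorem 3.2] proved that the error $e^{-L}$ on $[1,\infty)$ requires $L^2/(2\pi^2)+\mathcal O(L\log L)$ real exponentials, and that this number suffices. This is the closest earlier result. It contains our upper bound for symmetric $A$ and $p=2$. It does not give operator estimates for $p\ne2$, and its lower bound concerns exponential sums only.

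2. *Operator estimates.* Gavrilyuk, Hackbusch and Khoromskij [6] apply sinc quadrature to strongly positive operators. Kressner and Tobler [10] and Dahmen, DeVore, Grasedyck and Süli [3] obtain rank bounds in Hilbert space norms.

3. *Zolotarev numbers.* Shi and Townsend [13] bound ranks of unfoldings of the solution for normal factors in the Euclidean norm. For symmetric definite problems these bounds, like those from exponential sums on bounded intervals, have the order $L\log\operatorname{cond}(A)$. They are smaller than $L^2$ on a fixed grid as $\varepsilon\to0$. Our subject is the rank that suffices on arbitrarily fine grids.

We know of no earlier determination of the dependence on $d$ for $p\neq2$, nor of a lower bound with the sharp constant for arbitrary Kronecker factors.

Several of our tools are known. Quadrature nodes defined by a phase function and analysed by residues appear in [4, Lemma 3.3]. That lemma builds on the classical treatment of the trapezoidal rule [15]; for tapered node densities see also [14]. We adapt the phase and the contour to the growth of an operator norm. The norm of the heat semigroup at complex times is evaluated with Lieb's theorem [11], which extends work of Weissler [16] and Epperson [5], and we claim no priority for the formula for $u_p$. Lemma 6 uses the argument behind Glaeser's inequality [7]. The multipliers in Lemma 16(c) go back to Herz [9].

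## 3 EXPONENTIAL OF A TENSOR MATRIX

**Lemma 1** *For $A$ as in (1), $z\in\mathbb C$ and $1\le p\le\infty$,*

$$A^{-1}=-\int_0^\infty e^{tA}\,\mathrm dt,\qquad e^{zA}=\bigotimes_{i=1}^de^{zA_i},\qquad\|e^{zA}\|_p=\prod_{i=1}^d\|e^{zA_i}\|_p .$$

**Proof:** The first identity follows by integrating $\partial_te^{tA}=Ae^{tA}$. The second holds because the terms of (1) commute. Up to a permutation, $I\otimes X\otimes I$ is block diagonal with blocks $X$, which gives "$\le$" in the third. Tensor vectors give equality. ■

Thus the logarithms of one-dimensional bounds add up. We record such bounds in the following form.

**Definition 2 (Growth bound)** *Let $M,\tau>0$, $\mu\ge0$ and $0<\Theta\le\pi/2$. Let $U:[0,\Theta]\to[0,\infty)$ be continuous and convex with $U(0)=0$. We consider the conditions*

$$\|e^{tA}\|_p\le Me^{-t/\tau}\qquad(t\ge0),\tag{4}$$

$$\|e^{zA}\|_p\le M\exp\big(U(|\arg z|)+\mu|\operatorname{Im}z|\big)\qquad(|\arg z|\le\Theta),\tag{5}$$

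*and define, for $\ell,L>0$,*

$$\omega(\ell):=\min_{0<\theta\le\Theta}\frac{\ell+U(\theta)}\theta,\qquad K(L):=\frac1{2\pi}\int_0^L\omega(\ell)\,\mathrm d\ell .$$

The function $\omega$ increases, while $\omega(\ell)/\ell$ is nonincreasing and at least $2/\pi$. Hence

$$L\,\omega(L)\le4\pi K(L),\qquad K(L')\le(L'/L)^2K(L)\quad\text{for }L'\ge L.\tag{6}$$

## 4 LOW RANK APPROXIMATION

In this section $L\ge2$ is an integer. Put $a_j:=\tau e^{j-L}$, $\omega_0:=0$, $\omega_j:=\omega(j)$ for $j\ge1$, and $\mu_0:=2\omega_L/(L\tau)$. Note that $\mu_0\ge1/\tau$. The *phase*

$$S(z):=(\mu+\mu_0)z+\Big(1+\frac1L\Big)\sum_{j=1}^L(\omega_j-\omega_{j-1})\log\Big(1+\frac{Lz}{a_{j-1}}\Big)$$

is holomorphic off the negative axis, and it is increasing and concave on $[0,\infty)$. We define nodes $t_q>a_0$ and weights $w_q>0$ by

$$S(t_q)-S(a_0)=(2q-1)\pi,\qquad w_q:=2\pi/S'(t_q)\qquad(q=1,2,\dots).\tag{7}$$

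**Lemma 3** *Let $z=re^{i\vartheta}$ with $r>0$ and $0\le\vartheta\le\pi/2$. Then $|\operatorname{Re}S(z)-S(r)|\le\operatorname{Im}S(z)$. If $r\ge a_{j-1}$ with $1\le j\le L$, then*

$$\operatorname{Im}S(z)\ge\omega_j\vartheta+(\mu+\mu_0)\operatorname{Im}z .$$

**Proof:** For $a>0$ let $\zeta:=(1+z/a)/(1+r/a)=1-s+se^{i\vartheta}$, where $s=r/(r+a)$. We have $|\zeta|\le1$ and $1\le\operatorname{Re}\zeta+\operatorname{Im}\zeta\le|\zeta|(1+\arg\zeta)$. Hence $0\le-\log|\zeta|\le\arg\zeta$. Together with $1-\cos\vartheta\le\sin\vartheta$, this proves the first claim term by term.

For $s\ge1/2$, concavity of the arctangent on $[0,\infty)$ gives

$$\arg\zeta=\frac\vartheta2+\arctan\Big((2s-1)\tan\frac\vartheta2\Big)\ge s\vartheta .$$

If $r\ge a_{j-1}$, then $s\ge L/(L+1)$ for each of the first $j$ logarithms in $S$. The others have nonnegative imaginary part. ■

**Theorem 4 (Approximate Inverse)** *Let $1\le p\le\infty$ and let $L\ge2$ be an integer. Assume (4), and assume (5) for $|z|\ge\tau e^{-L}$. Let $k$ be the number of nodes (7) with $t_q\le L\tau$. Then*

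$$B:=-\sum_{q=1}^kw_q\bigotimes_{i=1}^de^{t_qA_i}\qquad\text{fulfils}\qquad\|A^{-1}-B\|_p\le20\,M\tau Le^{-L},$$

*and*

$$k\le\Big(1+\frac{4\log L+16}{L}\Big)K(L)+\frac{\mu\tau L}{2\pi}.\tag{8}$$

**Proof:** *Number of nodes.* By (7), $2\pi k\le S(L\tau)+\pi$. At $z=L\tau$ the $j$th logarithm in $S$ is at most $L-j+1+\log(1+L^2)$. Moreover,

$$\sum_{j=1}^L(\omega_j-\omega_{j-1})(L-j+1)=\sum_{j=1}^L\omega_j\le\min\{2\pi K(L)+\omega_L,\ L\omega_L\}.$$

Using $(1+1/L)\log(1+L^2)\le2\log L+5/4$ and $\pi\le\frac52\omega_L$, we obtain

$$2\pi k\le2\pi K(L)+(2\log L+8)\omega_L+\mu\tau L .$$

Now (6) yields (8).

*The contour.* Let $\vartheta_0:=0$, and let $\vartheta_j$ attain the minimum defining $\omega_j$. Thus $U(\vartheta_j)-\omega_j\vartheta_j=-j$ and $\omega_j\vartheta_j\ge j$. For a large integer $Q$ define $r_Q$ by $S(r_Q)-S(a_0)=2\pi Q$.

The path $\Gamma_+$ starts at $a_0$. For $j=1,\dots,L$ it follows the circle $|z|=a_{j-1}$ from the angle $\vartheta_{j-1}$ to $\vartheta_j$, and then the ray $\arg z=\vartheta_j$ up to $|z|=a_j$. It continues along the last ray up to $|z|=r_Q$ and returns to the real axis on that circle. Let $\Gamma_-$ be its mirror image.

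Put $\tilde S:=S-S(a_0)$. Since $\operatorname{Im}S\ne0$ off the real axis, the only poles of $(1+e^{-i\tilde S})^{-1}$ between the two paths are $t_1,\dots,t_Q$. Their residues are $w_q/(2\pi i)$. The residue theorem and the identity $(1+e^{-i\tilde S})^{-1}=1-(1+e^{i\tilde S})^{-1}$ give

$$\int_{a_0}^{r_Q}e^{tA}\mathrm dt-\sum_{q=1}^Qw_qe^{t_qA}=\int_{\Gamma_+}\frac{e^{zA}\,\mathrm dz}{1+e^{-i\tilde S(z)}}+\int_{\Gamma_-}\frac{e^{zA}\,\mathrm dz}{1+e^{i\tilde S(z)}} .$$

The two integrals on the right are complex conjugates, so we estimate the first.

On $\Gamma_+$ we have $|1+e^{-i\tilde S}|\ge\frac12e^{\operatorname{Im}S}$. This is clear where $\operatorname{Im}S\ge1$. By Lemma 3, $\operatorname{Im}S<1$ can occur only on the first and last arcs. There $\operatorname{Re}\tilde S$ is then within distance $1$ of $2\pi\mathbb Z$, so $e^{-i\tilde S}$ has positive real part and the bound holds again. Consequently, at $z\in\Gamma_+$ with $\arg z=\vartheta$ and $|z|\ge a_{j-1}$, the integrand has norm at most

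$$2M\exp\big(U(\vartheta)-\omega_j\vartheta-\mu_0\operatorname{Im}z\big).\tag{9}$$

On the $j$th arc, convexity gives $U(\vartheta)-\omega_j\vartheta\le1-j$. This arc therefore contributes at most $\pi M\tau e^{-L}$. The following radial segment contributes at most $2M\tau e^{-L}$. Since $\mu_0\sin\vartheta_L\ge\mu_0\cdot2L/(\pi\omega_L)\ge1/\tau$, the ray beyond $a_L=\tau$ also contributes at most $2M\tau e^{-L}$.

Parametrise the closing arc by $y=r_Q\vartheta$. By (9) its integrand is bounded by $2Me^{-2\mu_0y/\pi}$. By (4) it is also bounded by $2M\exp(y\|A\|_p-r_Q/\tau)$. Dominated convergence shows that its contribution vanishes as $Q\to\infty$.

*Truncation.* The integral over $[0,a_0]$ has norm at most $M\tau e^{-L}$. Concavity of $S$ and $S'\ge1/\tau$ imply $w_q\le t_{q+1}-t_q\le2\pi\tau$. Hence $w_qe^{-t_q/\tau}\le7\int_{t_q}^{t_{q+1}}e^{-t/\tau}\mathrm dt$, and the terms with $q>k$ contribute at most $7M\tau e^{-L}$. The total is at most $\big(2(\pi+2)L+12\big)M\tau e^{-L}\le20M\tau Le^{-L}$. ■

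The hypotheses of [8, Theorem 8] correspond to $U=0$.

**Corollary 5** *Let $\sigma(A)\subset-[\lambda_{min},\lambda_{max}]+i[-\lambda_{im},\lambda_{im}]$ with $\lambda_{min}>0$, and put $\tau:=2/\lambda_{min}$. Let $\Gamma$ be the boundary of $-[1,\tau\lambda_{max}+1]+i[-\tau\lambda_{im}-1,\tau\lambda_{im}+1]$. For each integer $L\ge2$ there is a matrix $B$ of Kronecker rank at most*

$$\frac{L^2+4L\log L+16L}{2\pi^2}+\frac{(\tau\lambda_{im}+1)L}{2\pi}$$

*such that*

$$\|A^{-1}-B\|_p\le\frac{20Le^{-L}}{\pi\lambda_{min}}\oint_\Gamma\|(\lambda I-\tau A)^{-1}\|_p\,|\mathrm d\lambda| .$$

**Proof:** Let $2\pi M$ be the last integral. Cauchy's formula gives $\|e^{zA}\|_p\le M\exp(-\operatorname{Re}z/\tau+\mu|\operatorname{Im}z|)$ for $\operatorname{Re}z\ge0$, with $\mu=\lambda_{im}+1/\tau$. Apply Theorem 4 with $\Theta=\pi/2$, $U=0$ and $\omega(\ell)=2\ell/\pi$. ■

The estimate stated in [8] uses $2k+1$ terms for the decay $e^{-\pi\sqrt{2k}}$, which corresponds to the leading term $L^2/\pi^2$.

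## 5 MATRICES WITH A MAXIMUM PRINCIPLE

We say that $A_i$ satisfies the *maximum principle* if its off-diagonal entries are nonnegative and its row sums are nonpositive. For $t\ge0$ the matrix $e^{tA_i}$ is then entrywise nonnegative, with row sums at most one. The next lemma shows that positivity removes the term of first order in $\arg z$ from the growth bound. This is the origin of the factor $\sqrt d$.

**Lemma 6** *Let $A_i$ satisfy the maximum principle, and let $0<\Theta\le\pi/2$ and $C_i\ge e$ be such that*

$$\|e^{zA_i}\|_\infty\le C_i\qquad(|\arg z|\le\Theta).\tag{10}$$

*Then $\log\|e^{zA_i}\|_\infty\le17(\log C_i)^2(\arg z/\Theta)^2$ in the same sector.*

**Proof:** Put $\theta_*:=\Theta/\log C_i$ and write $z=te^{i\theta_*y}$ with $t>0$. The three lines theorem in the variable $\log z$ gives $\|e^{zA_i}\|_\infty\le e^{|y|}$. This suffices if $|y|\ge1/2$.

Let $|y|\le1/2$, and let $f_1(w),\dots,f_n(w)$ be the entries of one row of $\exp(te^{\theta_*w}A_i)$. These entire functions are nonnegative for real $w$. They satisfy $\sum_lf_l(0)\le1$, and $\sum_l|f_l(w)|\le e$ for $|w|\le1$. Let $m_l$ be the mean of $|f_l|$ on the unit circle, so that $\sum_lm_l\le e$. We may omit indices with $m_l=0$. The Taylor coefficients $\alpha_l,\beta_l,\dots$ of $f_l$ are real and bounded by $m_l$. Therefore

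$$|f_l(w)-\alpha_l-\beta_lw|\le2m_l|w|^2\qquad(|w|\le1/2).$$

Nonnegativity at $w=-\beta_l/(4m_l)$ gives $\beta_l^2\le8m_l\alpha_l$. It follows that $|\alpha_l+i\beta_ly|\le\alpha_l+4m_ly^2$, and hence $\sum_l|f_l(iy)|\le1+6ey^2\le\exp(17y^2)$. ■

**Theorem 7 (Maximum Norm)** *Let $A$ be as in (1), and let every $A_i$ satisfy the maximum principle and (10). Put $D:=\sum_{i=1}^d(\log C_i)^2$. For $0<\varepsilon\le1/2$ there is a matrix $B$ with $\|A^{-1}-B\|_\infty\le\varepsilon\|A^{-1}\|_\infty$ and Kronecker rank*

$$k\le\frac C\Theta\Big(\log^2(1/\varepsilon)+\sqrt D\,\log^{3/2}(1/\varepsilon)\Big),$$

*where $C$ is an absolute constant.*

**Proof:** Let $\mathbf 1$ be the vector of ones. Since $A\mathbf 1\le0$, the nonnegative vector $e^{tA}\mathbf 1$ is entrywise nonincreasing in $t$. Thus $te^{tA}\mathbf 1\le-A^{-1}\mathbf 1$, and so $\|e^{tA}\|_\infty\le\min\{1,\|A^{-1}\|_\infty/t\}$. By the semigroup property,

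$$\text{(4) holds with }M=e,\quad\tau=e\|A^{-1}\|_\infty .\tag{11}$$

By Lemmata 1 and 6, (5) holds with $\mu=0$ and $U(\theta)=17D\theta^2/\Theta^2$. The choice $\theta=\Theta\min\{1,\sqrt{\ell/(17D)}\}$ shows that $\omega(\ell)\le(\ell+2\sqrt{17D\ell})/\Theta$. Apply Theorem 4 with the least $L\ge2$ such that $20e^2Le^{-L}\le\varepsilon$. ■

Transposition gives the same result for $p=1$, with column sums in place of row sums. For symmetric factors and $1<p<\infty$ the dimension drops out. From now on we write

$$c:=|1-2/p|,\qquad\theta_p:=\arccos c .$$

**Corollary 8** *Let $1<p<\infty$, and let all $A_i$ in (1) be symmetric and satisfy the maximum principle. Then (2) can be achieved with Kronecker rank at most $(1+o(1))\log^2(1/\varepsilon)/(4\pi\theta_p)$ as $\varepsilon\to0$. The term $o(1)$ depends only on $p$ and $\varepsilon$.*

**Proof:** By [12], a symmetric, positive, $\ell^\infty$-contractive semigroup is contractive on $\ell^p$ for $|\arg z|\le\theta_p$. Let $\lambda_{min}$ be the least eigenvalue of $-A$. The Riesz–Thorin theorem gives

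$$\|e^{tA}\|_p\le e^{-(1-c)\lambda_{min}t}.\tag{12}$$

Apply Theorem 4 with $M=1$, $\mu=0$, $U=0$, $\Theta=\theta_p$ and $\tau=1/((1-c)\lambda_{min})\le\|A^{-1}\|_p/(1-c)$. ■

## 6 THE MODEL PROBLEM

**Example 9 (Poisson Matrix)** *Let $d\ge2$, $h:=1/(n+1)$ and $A_i:=h^{-2}\operatorname{tridiag}(1,-2,1)$ for all $i$. We denote by $k_p(\varepsilon,d,n)$ the least Kronecker rank of a matrix $B$ that satisfies (2).*

In Sections 6 and 7, $A$ is this matrix, $p$ is fixed and $L:=\log(1/\varepsilon)$. Unless stated otherwise, constants $C$ and the meaning of "large $L$" depend on $p$ only. Terms $o(1)$ tend to zero as $L\to\infty$, uniformly in $d$. The meaning of "large $n$" may depend on $p$, $d$ and $\varepsilon$.

The function $u_p$ in (3) is convex and nondecreasing on $[0,\pi/2)$. It vanishes exactly for $\theta\le\theta_p$, and $u_p\le u_1=u_\infty=-\frac12\log\cos$. We write $\omega^{(d)}(\ell)$ for the infimum in (3). The inequalities (6) also hold for $\omega^{(d)}$ and $K_d$.

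**Lemma 10** *The function $K_d(L)$ has the asymptotic behaviour given in Table 1. For $p\in\{1,\infty\}$ it lies between two positive constant multiples of $L^2+\sqrt d\,L^{3/2}$. For every $p$ we have $K_{d+1}(L)=(1+o(1))K_d(L)$.*

**Proof:** With $\Omega(y):=\inf_\theta(1+yu_p(\theta))/\theta$ we have

$$K_d(L)=\frac{L^2}{2\pi}\int_0^1s\,\Omega\Big(\frac d{Ls}\Big)\mathrm ds .$$

The function $\Omega$ is concave, nondecreasing and continuous on $[0,\infty)$, with $\Omega(0)=2/\pi$. For $1<p<\infty$ it tends to $1/\theta_p$ at infinity. For $p\in\{1,\infty\}$ we have $\theta^2/4\le u_p(\theta)$, and $u_p(\theta)=\theta^2/4+\mathcal O(\theta^4)$ near zero. So in this case $\Omega(y)\sim\sqrt y$ at infinity, and $\Omega(y)$ is comparable to $1+\sqrt y$. The first two claims follow, using dominated convergence for the limits.

By concavity, $0\le K_{d+1}(L)-K_d(L)\le K_1(L)-L^2/(2\pi^2)=o(L^2)$. Since $K_d(L)\ge L^2/(2\pi^2)$, this proves the last claim. ■

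### 6.1 The Heat Kernel

For $\operatorname{Re}z>0$ let $g_z(y):=(4\pi z)^{-1/2}e^{-y^2/(4z)}$, so that $g_z*g_\alpha=g_{z+\alpha}$. We use the following case of Lieb's theorem on Gaussian kernels [11, Theorem 4.1]: for $1<p<\infty$, the norm of $f\mapsto g_z*f$ on $L^p(\mathbb R)$ is the supremum of $\|g_z*f\|_p/\|f\|_p$ over the centred complex Gaussians $f=g_\alpha$, $\operatorname{Re}\alpha>0$.

**Lemma 11** *Convolution with $g_z$ has norm $\exp u_p(|\arg z|)$ on $L^p(\mathbb R)$. If $1<p<2$ and $|\arg z|>\theta_p$, this norm is attained at some $g_\alpha$.*

**Proof:** For $p\in\{1,\infty\}$ the norm is $\|g_z\|_1=(\cos\arg z)^{-1/2}$, and for $p=2$ it is $1$. By duality and conjugation we may therefore assume $1<p<2$ and $\theta:=\arg z\ge0$.

Put $T:=\tan\theta$, $\alpha=r(1+iy)$ and $\alpha+z=r'(1+iy')$. Integration gives $\|g_\alpha\|_p=\mathrm{const}\cdot r^{-(1-c)/4}(1+y^2)^{c/4}$. If $y=T$, the quotient $\|g_{\alpha+z}\|_p/\|g_\alpha\|_p$ is less than one. Otherwise we use $r'(T-y')=r(T-y)$. As $r$ varies, $y'$ takes all values strictly between $y$ and $T$, and the logarithm of the quotient is $E(y')-E(y)$, where

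$$E(y):=\frac{1-c}4\log|T-y|+\frac c4\log(1+y^2).$$

We have

$$E'(y)=-\frac{P(y)}{4(T-y)(1+y^2)},\qquad P(y):=(1+c)y^2-2cTy+1-c .$$

Thus $E$ increases in the direction of $T$ exactly where $P<0$. The discriminant of $P$ is $4\Delta$ with $\Delta=c^2/\cos^2\theta-1$. If $\Delta\le0$, the supremum of $E(y')-E(y)$ is $0$.

If $\Delta>0$, then $P$ has roots $0<y_-<y_+<T$, and the supremum is attained and equals $E(y_+)-E(y_-)$. This value tends to zero as $\Delta\to0$. Since $E'(y_\pm)=0$ and $P(T)=(1-c)(1+T^2)$, its derivative with respect to $T$ is

$$\frac{1-c}4\,\frac{y_+-y_-}{(T-y_+)(T-y_-)}=\frac{\sqrt\Delta}{2(1+T^2)} .$$

Its derivative with respect to $\theta$ is therefore $\sqrt\Delta/2=u_p'(\theta)$. ■

### 6.2 Upper Bound

**Lemma 12** *For $\Theta<\pi/2$ and $\eta>0$ there is $r=r(\Theta,\eta)$ such that*

$$\|e^{zA_i}\|_p\le e^{u_p(|\arg z|)}+\eta\qquad(|\arg z|\le\Theta,\ |z|\ge rh^2).$$

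**Proof:** On the infinite grid the exponential is convolution with the summable kernel

$$\kappa_z(j)=\frac h{2\pi}\int_{-\pi/h}^{\pi/h}e^{ijh\xi-zq(\xi)}\mathrm d\xi,\qquad q(\xi)=4h^{-2}\sin^2(h\xi/2).$$

Odd $2(n+1)$-periodic extension turns $e^{zA_i}$ into this convolution. Cutting off the extension after many periods shows that $\|e^{zA_i}\|_p$ is at most the norm of the convolution on $\ell^p(\mathbb Z)$. The kernel depends only on $z/h^2$. It therefore suffices to take $|z|=1$ and let the real parameter $h$ tend to zero.

We compare $\kappa_z$ with $\tilde\kappa_z(j):=h^{-1}\int_0^h\int_0^hg_z(jh+y-y')\,\mathrm dy\,\mathrm dy'$. Convolution with $\tilde\kappa_z$ amounts to forming a step function, convolving with $g_z$ and taking cell averages. By Lemma 11 its norm is at most $e^{u_p(|\arg z|)}$.

On the interval of integration, $q\ge4\xi^2/\pi^2$, $|q'|\le2|\xi|$ and $|q''|\le2$. By dominated convergence, $h^{-1}\kappa_z(j)-g_z(jh)\to0$ uniformly in $j$ and $z$. Two integrations by parts, without boundary terms by periodicity, give $h^{-1}|\kappa_z(j)|\le C_\Theta/(1+(jh)^2)$. The kernel $\tilde\kappa_z$ has the same two properties. Hence $\|\kappa_z-\tilde\kappa_z\|_{\ell^1}\to0$ uniformly in $z$. ■

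For $|z|\le rh^2$ we have $\|e^{zA_i}\|_p\le e^{4r}$. So (10) holds with $\Theta=\pi/4$ and an absolute constant, and Theorem 7 yields

$$k_\infty(\varepsilon,d,n)\le C\big(L^2+\sqrt d\,L^{3/2}\big)\qquad\text{for all }n,\ d\text{ and }\varepsilon\le1/2 .$$

Let $X_t$ be the random walk on $h\mathbb Z$ that starts at $0$ and jumps to each neighbour at rate $h^{-2}$. As $h\to0$, the law of $X_t$ converges weakly to the law with density $g_t$. The entries of $e^{tA_i}$ are the transition probabilities of such a walk killed on leaving $(0,1)$.

**Lemma 13** *Put $\tau_d:=1/d$ for $1<p<\infty$ and $\tau_d:=1/\log d$ for $p\in\{1,\infty\}$. For large $n$,*

$$1/(\pi^2d)\le\|A^{-1}\|_p\le C\tau_d .$$

**Proof:** The least eigenvalue $\lambda_1=4h^{-2}\sin^2(\pi h/2)$ of $-A_i$ lies in $[8,\pi^2]$. This gives the lower bound and, by (12), the upper bound for $1<p<\infty$.

For $p\in\{1,\infty\}$ take $t=\tau_d$. Then $\|e^{tA_i}\|_p\le\mathbb P(|X_t|<1)$. This probability tends to $1-\operatorname{erfc}(\frac12\sqrt{\log d})\le1-2c_0d^{-1/2}$, with an absolute constant $c_0>0$. Thus $\|e^{tA}\|_p\le e^{-c_0}$ for large $n$. As the semigroup is contractive, Lemma 1 gives $\|A^{-1}\|_p\le t/(1-e^{-c_0})$. ■

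**Lemma 14** $\limsup_{n\to\infty}k_p(\varepsilon,d,n)\le(1+o(1))K_d(L)$.

**Proof:** By (11), (12) and symmetry, (4) holds with $M=e$ and some $\tau$ such that $1/(\pi^2d)\le\tau\le C\|A^{-1}\|_p$. Let $L':=\lceil L+2\log L\rceil$, $\Theta:=(1-1/L)\pi/2$, $U:=du_p$ and $\mu:=0$. Lemma 12 with $\eta=1/d$ shows that (5) holds for $|z|\ge\tau e^{-L'}$ once $n$ is large. Replacing $\theta$ by $(1-1/L)\theta$ in (3) shows that $\omega\le(1-1/L)^{-1}\omega^{(d)}$. For large $L$, Theorem 4 with $L'$ gives (2). The rank bound follows from (8) and (6). ■

## 7 LOWER BOUND

Since $A$ is symmetric, transposition allows us to assume $1\le p\le2$. Let $p'$ be the conjugate exponent, let $L$ be large, and put

$$m:=\lfloor d/2\rfloor\quad(p=1),\qquad m:=\min\{\lfloor d/2\rfloor,\lfloor L^2\rfloor\}\quad(p>1).$$

Then

$$K_{2m}(L)=(1-o(1))K_d(L).\tag{13}$$

This follows from Lemma 10, because either $d\le2m+1$, or $p>1$ and both $K_{2m}(L)$ and $K_d(L)$ are asymptotic to $L^2/(4\pi\theta_p)$.

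We shall apply linear functionals to two groups of $m$ directions. They turn a matrix of Kronecker rank $k$ into a matrix of rank at most $k$. They turn $-A^{-1}$ into a Gram matrix of size about $K_{2m}(L)$, whose eigenvalues are too large to be removed by the permitted error.

### 7.1 Test Functions

**Definition 15** *A continuous function $\rho:\mathbb R^m\to\mathbb C$ is called admissible if*

$$\big\|\big(\rho(y_l-y_j)Y_{lj}\big)_{l,j}\big\|_p\le\|Y\|_p$$

*for all finite families of points $y_j\in\mathbb R^m$, with repetitions allowed, and all square matrices $Y$ of matching size. Its heat average is*

$$\Phi_\rho(t):=\int_{\mathbb R^m}\rho(y)\,g_t^{\otimes m}(y)\,\mathrm dy\qquad(t>0).$$

Admissible functions satisfy $|\rho|\le1$. Their complex conjugates are admissible. So are the dilates $\rho(e^{-v/2}\,\cdot)$, whose heat averages are $\Phi_\rho(e^{-v}t)$.

**Lemma 16** *The following functions are admissible:*

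*(a) for $p=1$, every continuous $\rho$ with $|\rho|\le1$;*

*(b) every character $e^{i\langle a,y\rangle}$, $a\in\mathbb R^m$;*

*(c) for $p>1$, the correlation $\rho(y)=\int f(v)g(v+y)\,\mathrm dv$ of $f,g$ with $\|f\|_{L^p}=\|g\|_{L^{p'}}=1$;*

*(d) the function $\int\rho(e^{-v/2}y)\nu(v)\,\mathrm dv$, if $\rho$ is admissible and $\|\nu\|_{L^1(\mathbb R)}\le1$.*

**Proof:** Part (a) follows from the column sum formula for $\|\cdot\|_1$. In (b) the matrix is conjugated by a diagonal isometry. Part (d) is the triangle inequality. In (c), for vectors $a,b$,

$$\sum_{l,j}b_l\,\rho(y_l-y_j)Y_{lj}\,a_j=\int\sum_{l,j}\big(b_lg(v+y_l)\big)Y_{lj}\big(a_jf(v+y_j)\big)\,\mathrm dv .$$

By Hölder's inequality its modulus is at most $\|Y\|_p\|a\|_p\|b\|_{p'}$. ■

Let $W:=L^{4/5}$ and $V:=L^{3/5}$. Let $\chi$ be the convolution of the indicator function of $[0,W]$ with the standard normal density. Then $\chi\ge1/3$ on $[0,W]$, and $0\le\chi\le e^{-V^2/2}$ at distance at least $V$ from this interval. With the convention $\hat f(\eta):=\int f(s)e^{i\eta s}\mathrm ds$ we have

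$$|\hat\chi(\eta)|+|\hat\chi'(\eta)|\le CL^2e^{-\eta^2/4}.\tag{14}$$

**Lemma 17** *Let $0<\ell\le L$, $0<|\xi|\le\omega^{(2m)}(\ell)/2$ and $s_0\in\mathbb R$. There is an admissible $\rho$ with*

$$\Phi_\rho(e^{s})=L^{-9}e^{-\ell/2}\chi(s-s_0)e^{-i\xi(s-s_0)}\qquad(s\in\mathbb R).$$

**Proof:** By dilation and conjugation we may assume $s_0=0$ and $\xi>0$. Put $\psi(s):=\chi(s)e^{-i\xi s}$, so that $\hat\psi(\eta)=\hat\chi(\eta-\xi)$. The condition on $\xi$ means that

$$m\,u_p(\theta)-\theta\xi\ge-\ell/2\qquad(0<\theta<\pi/2).\tag{15}$$

Taking $\theta=1$ shows that $x:=\xi/m\le L$.

We need some facts about the Gamma function. Stirling's formula holds up to bounded factors in the halfplane $\operatorname{Re}z\ge1/2$. Together with $|\Gamma(1+i\xi)|^2=\pi\xi/\sinh\pi\xi$, it gives

$$\frac{|\Gamma(m/2-i\xi)|}{\Gamma(m/2)}\ge\frac{(1+4x^2)^{m/4}e^{-\xi\arctan2x}}{C\sqrt L},\qquad|\Gamma(1+i\xi)|\ge e^{-\pi\xi/2}.\tag{16}$$

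In the same halfplane, the partial fraction expansion of $\Psi=\Gamma'/\Gamma$ gives $|\operatorname{Im}\Psi(z)|\le\pi/2$ and $|\Psi(z)|\le C|z|$.

In each of the three cases below we define a function $H$ and show that $|H(\xi)|\ge e^{-\ell/2}/(C\sqrt L)$. The explicit form of $H$ and the bounds for $\Psi$ then imply, for all real $\eta$,

$$|H(\eta)|^{-1}\le C\sqrt L\,e^{\ell/2}e^{2\pi|\eta-\xi|},\qquad|H'(\eta)/H(\eta)|\le C(m+|\eta|).\tag{17}$$

*Case $p=1$.* Let $H(\eta):=\Gamma(m/2-i\eta)/\Gamma(m/2)$. For $\theta=\arctan2x$ we have $u_1(\theta)=\frac14\log(1+4x^2)$, so (15) and (16) give the bound for $H(\xi)$.

Define $\nu$ by $\hat\nu=\hat\psi/H$. By (14) and (17), $\nu$ is continuous, vanishes at $\pm\infty$, and satisfies $|\nu|\le CL^{5/2}e^{\ell/2}$. Under the density $g_t^{\otimes m}$, the variable $Z=|y|^2/(4t)$ is Gamma distributed with shape $m/2$, so $\mathbb EZ^{-i\eta}=H(\eta)$. Fourier inversion gives $\mathbb E\,\nu(s+\log Z)=\psi(s)$. By Lemma 16(a) we can therefore take $\rho(y):=L^{-9}e^{-\ell/2}\nu(\log(|y|^2/4))$, with $\rho(0):=0$.

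In the other two cases we first choose an admissible $\rho_0$ with heat average $\Phi_0$, and we put $H(\eta):=-\int_0^\infty\Phi_0'(t)t^{i\eta}\,\mathrm dt$.

*Case $p=2$.* A character with $|a|=1$ gives $\Phi_0(t)=e^{-t}$ and $H(\eta)=\Gamma(1+i\eta)$. Letting $\theta\to\pi/2$ in (15) and using (16), we get $|H(\xi)|\ge e^{-\ell/2}$.

*Case $1<p<2$.* Choose $\theta\in(\theta_p,\pi/2)$ with $u_p'(\theta)=x$, and let $z:=e^{i\theta}$. Let $f$ be a maximiser from Lemma 11 with $\|f\|_p=1$. It is a multiple of some $g_\alpha$. The norming function $g\in L^{p'}$ of $g_z*f$ is proportional to $\overline{g_{\alpha+z}}\,|g_{\alpha+z}|^{p-2}$, so it is a multiple of some $g_\beta$ with $\operatorname{Re}\beta>0$. With $\gamma:=\alpha+\beta$ we have

$$F(w):=\int(g_w*f)\,g=F_0\,(1+w/\gamma)^{-1/2}\qquad(\operatorname{Re}w>0)$$

for a constant $F_0$. By Lemma 11, $\log|F(w)|\le u_p(|\arg w|)$, with equality at $w=z$. Differentiation with respect to $\log|w|$ and $\arg w$ at this point gives $zF'(z)/F(z)=-ix$. This means $z/(z+\gamma)=2ix$, and hence

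$$|F_0|=e^{u_p(\theta)}(1+4x^2)^{-1/4},\qquad\arg\gamma=\theta-\frac\pi2-\arctan2x .$$

Let $\rho_0$ be the correlation of $f^{\otimes m}$ and $g^{\otimes m}$, whose heat average is $F^m$. We dilate $\rho_0$ so that $|\gamma|=1$, which changes neither $F_0$ nor $\arg\gamma$. The Beta integral gives

$$H(\eta)=F_0^m\,\gamma^{i\eta}\,\Gamma(1+i\eta)\,\frac{\Gamma(m/2-i\eta)}{\Gamma(m/2)} .$$

Since $|\gamma^{i\xi}|=e^{-\xi\arg\gamma}$, (16) yields $|H(\xi)|\ge e^{mu_p(\theta)-\theta\xi}/(C\sqrt L)$. By (15) this is the required bound.

*Conclusion for $p>1$.* Define $\nu$ by $\hat\nu(\eta)=i\eta\hat\psi(\eta)/H(\eta)$. Here $m\le L^2$ and $\xi\le L^3$. The Cauchy–Schwarz inequality, Plancherel's theorem, (14) and (17) give

$$\|\nu\|_1\le C\big(\|\hat\nu\|_2+\|\hat\nu'\|_2\big)\le CL^{17/2}e^{\ell/2}.$$

The function $\varphi(s):=\Phi_0(e^s)$ is bounded and vanishes at $+\infty$. Its derivative is bounded and integrable, with Fourier transform $-H$. Thus $(\nu*\varphi)'=\psi'$. Both $\nu*\varphi$ and $\psi$ vanish at $+\infty$, so they are equal. Now apply Lemma 16(d) to $\rho_0$ and $L^{-9}e^{-\ell/2}\nu$. ■

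**Lemma 18** *Let $t_*:=\tau_dL^{-7}$. There are admissible functions $\rho_1,\dots,\rho_R$ with $R\ge(1-o(1))K_d(L)$ such that*

$$\int_0^{t_*}\Big|\sum_{r=1}^Ra_r\Phi_{\rho_r}(t)\Big|^2\mathrm dt\ge t_*\,\varepsilon\,e^{W/2}\,\|a\|_2^2\qquad(a\in\mathbb C^R).$$

*Moreover, $R\le CL^2$ if $p>1$, and $R\le dL^2$ if $p=1$.*

**Proof:** Consider the integers $j\ge1$ with $\ell_j:=L-(j+1)(W+V)>0$, and put $s_j:=\log t_*-j(W+V)$. The intervals $[s_j,s_j+W]$ lie below $\log t_*$ and have mutual distance at least $V$. For each $j$ and each $\xi\in(2\pi/W)\mathbb Z$ with $0<|\xi|\le\omega^{(2m)}(\ell_j)/2$, take the function of Lemma 17 with parameters $\ell_j,\xi,s_j$. Since $\omega^{(2m)}$ increases, their number satisfies

$$R\ge\sum_j\Big(\frac{W\omega^{(2m)}(\ell_j)}{2\pi}-2\Big)\ge\frac W{W+V}K_{2m}\big(L-2(W+V)\big)-2L^{1/5}.$$

By (6) and (13) this is $(1-o(1))K_d(L)$. Also $R\le L\omega^{(2m)}(L)/(2\pi)$. The upper bounds follow because $\omega^{(2m)}(L)\le2mL$, and $\omega^{(2m)}(L)\le L/\theta_p$ for $p>1$.

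Let $\|a\|_2=1$. For some $j$, the coefficients belonging to $j$ have Euclidean norm at least $L^{-1/2}$. The functions $e^{-i\xi s}$ are orthogonal on every interval of length $W$. The norm of $\sum_ra_r\Phi_{\rho_r}(e^s)$ in $L^2(s_j,s_j+W)$ is therefore at least

$$L^{-9}\sqrt W\Big(\tfrac13L^{-1/2}e^{-\ell_j/2}-Le^{-V^2/2}\Big)\ge L^{-10}e^{-\ell_j/2},$$

where we used $V^2=L^{6/5}$. On this interval $\mathrm dt/\mathrm ds\ge e^{s_j}\ge t_*e^{\ell_j-L+W}$. The integral is thus at least $t_*\varepsilon L^{-20}e^W\ge t_*\varepsilon e^{W/2}$. ■

### 7.2 The Optimal Rank

**Theorem 19 (Optimal Rank)** *Let $A$ be the Poisson matrix of Example 9, and let $p\in[1,\infty]$ and $\eta>0$. There is $\varepsilon_0=\varepsilon_0(p,\eta)>0$ such that for all $0<\varepsilon\le\varepsilon_0$ and all $d\ge2$,*

$$(1-\eta)K_d(L)\le\liminf_{n\to\infty}k_p(\varepsilon,d,n)\le\limsup_{n\to\infty}k_p(\varepsilon,d,n)\le(1+\eta)K_d(L),$$

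*where $L=\log(1/\varepsilon)$ and $K_d$ is given by (3).*

**Proof:** The upper bound is Lemma 14. For the lower bound let $p\le2$, and take $t_*$ and $\rho_1,\dots,\rho_R$ from Lemma 18.

*Reduction to an $R\times R$ matrix.* Let $v$ be the tensor product of the lowest eigenvectors of $-A_i$ in the last $d-2m$ directions, with $\|v\|_p=1$. Choose $w$ with $\|w\|_{p'}=w^Tv=1$. If $d=2m$, take $v=w=1$. For a matrix $Y$ of the size of $A$ put $Y':=(I\otimes w^T)Y(I\otimes v)$, so that $\|Y'\|_p\le\|Y\|_p$. We index the rows and columns of $Y'$ by pairs of points of the grid $\mathcal G:=\{h,\dots,nh\}^m$.

For $p>1$ let $\delta:=1/(4m)$ and $\mathcal J:=\mathcal G\cap[\delta,1-\delta]^m$. For $p=1$ let $\delta:=1/4$, and let $\mathcal J$ consist of a single point of $\mathcal G\cap[\delta,1-\delta]^m$. Define the linear map $\Lambda$ by

$$\Lambda(Y)_{rs}:=|\mathcal J|^{-2}\sum_{j,j'\in\mathcal J}\ \sum_{l,l'\in\mathcal G}\rho_r(l-j)\,\overline{\rho_s(l'-j')}\;Y'_{(l,l'),(j,j')} .$$

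It sends a Kronecker product to a matrix of rank at most one. We claim that for large $n$ the trace norm satisfies

$$\|\Lambda(Y)\|_{\rm tr}\le L^3R\,\|Y\|_p .\tag{18}$$

For $p=1$, $\Lambda(Y)$ is a linear combination of rank one matrices of trace norm at most $R$. The coefficients are the entries of one column of $Y'$, and (18) follows. For $p>1$ we use admissibility twice and then Hölder's inequality to get

$$|\Lambda(Y)_{rs}|\le(n^m/|\mathcal J|)^{2/p'}\|Y\|_p\le3\|Y\|_p .$$

The last step holds because $p'\ge2$ and $n^m/|\mathcal J|\to(1-1/(2m))^{-m}\le2$. Hence $\|\Lambda(Y)\|_{\rm tr}\le3R^2\|Y\|_p$, and $R\le CL^2$ gives (18).

*The image of the inverse.* Let $A^{(m)}$ be the Poisson matrix in $m$ directions, and put

$$\Phi_r^h(t):=|\mathcal J|^{-1}\sum_{j\in\mathcal J}\sum_{l\in\mathcal G}\rho_r(l-j)\big(e^{tA^{(m)}}\big)_{lj},\qquad\sigma:=(d-2m)\lambda_1 .$$

By Lemma 1, $G:=-\Lambda(A^{-1})$ is the Gram matrix

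$$G_{rs}=\int_0^\infty e^{-\sigma t}\,\Phi^h_r(t)\overline{\Phi^h_s(t)}\,\mathrm dt .$$

We have $\sigma t_*\le1$, since $\tau_d=1/d$ for $p>1$ and $d-2m\le1$ for $p=1$.

Let $\mathbf X_t$ consist of $m$ independent copies of the walk $X_t$. A walk started in $\mathcal J$ can be killed only after some coordinate has moved by at least $\delta$. Lévy's maximal inequality therefore gives

$$|\Phi_r^h(t)-\mathbb E\rho_r(\mathbf X_t)|\le2m\,\mathbb P(|X_t|\ge\delta).$$

Since $\rho_r$ is bounded and continuous, weak convergence yields

$$\limsup_{n\to\infty}|\Phi_r^h(t)-\Phi_{\rho_r}(t)|\le2m\,e^{-\delta^2/(4t)} .$$

All these functions are bounded by one, so Fatou's lemma gives

$$\limsup_{n\to\infty}\sum_{r=1}^R\int_0^{t_*}|\Phi_r^h-\Phi_{\rho_r}|^2\,\mathrm dt\le4m^2R\,t_*\,e^{-\delta^2/(2t_*)}\le t_*\varepsilon .$$

For $p>1$ the last inequality follows from $m^2R\le CL^6$ and $\delta^2/t_*\ge L^3/16$. For $p=1$ it follows from $m^2R\le d^3L^2$ and $\delta^2/t_*=L^7(\log d)/16$. With Lemma 18 and the triangle inequality we conclude that, for large $n$,

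$$\lambda_{min}(G)\ge t_*\,\varepsilon\,e^{W/2}/12 .\tag{19}$$

*Comparison of ranks.* Let $B$ have Kronecker rank $k$ and satisfy (2). The orthogonal projection $\Pi$ onto the kernel of $\Lambda(B)$ has rank at least $R-k$, and $\Pi G\Pi=\Pi\Lambda(B-A^{-1})\Pi$. By (18) and Lemma 13,

$$(R-k)\lambda_{min}(G)\le\operatorname{tr}(\Pi G\Pi)\le L^3R\,\varepsilon\|A^{-1}\|_p\le CL^{10}R\,t_*\varepsilon .$$

Together with (19), this gives $k\ge(1-CL^{10}e^{-W/2})R\ge(1-o(1))K_d(L)$. ■

**Remark 20** *The proof uses only the rank of $B$ with respect to the splitting into the first $m$ and the last $d-m$ directions. The lower bound therefore also holds for the largest tensor-train rank of $B$.*

*For $p=1$, $\Lambda(Y)$ depends only on $Yb$, where $b=e_j\otimes e_j\otimes v$ and $\mathcal J=\{j\}$. So the lower bound already applies to this single tensor right-hand side. On sufficiently fine grids, every $\tilde x$ with $\|A^{-1}b-\tilde x\|_1\le\varepsilon\|A^{-1}b\|_1$ needs at least $(1-o(1))K_d(L)$ tensor vectors.*

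## 8 CONCLUSIONS

The growth of the one-dimensional exponentials at complex times, together with a decay bound, gives an explicit bound for the Kronecker rank of an approximate inverse in every $\ell^p$ norm. For the Poisson matrix on fine grids and each fixed $p$, the leading term of this bound is optimal as $\varepsilon\to0$, uniformly in $d\ge2$. In this setting general Kronecker factors have no asymptotic advantage over matrix exponentials.

For this matrix and a fixed small accuracy, the required rank stays bounded in $d$ if $1<p<\infty$. In the maximum norm and in the $\ell^1$ norm it grows like $\sqrt d$.
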